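\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Q{\mathbb{Q}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Phase Retrieval of Polynomials from Few Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $m(d)$ be the least number of points of the plane at which the modulus determines every complex polynomial of degree at most $d$, up to a unimodular constant. It is known that $4d-2\alpha(d)+2\le m(d)\le 4d$, where $\alpha(d)$ is the number of ones in the binary expansion of $d$. We prove that $m(d)\le 4d-\alpha(d)+3\log_2\alpha(d)+4$, and that $m(d)=4d$ only when $d$ is a power of two. Thus $4d-m(d)$ is comparable to $\alpha(d)-1$ for all $d\ge1$. Our sets consist of any $2d+1$ points of the unit circle and of suitable points of the disc, which are obtained by a compactness argument.
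\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one knows the modulus of a function on some set, and asks whether this determines the function up to a unimodular constant. For holomorphic functions very thin sets are enough, and in a space of finite dimension even finite sets are. The basic question is then how many points are needed. For background and applications we refer to the survey \cite{GKR}.

Many uniqueness results rest on two reflections. Jaming \cite{Ja} showed that an entire function of finite order is determined by its modulus on two lines whose angle is not in $\pi\Q$. Perez \cite{Pe} proved this for two segments and arbitrary holomorphic functions, and proved that a function of the Nevanlinna class is determined by its modulus on the unit circle and on a smaller concentric circle. Chalendar and Partington \cite{CP} treated other pairs of circles. Uniqueness fails for rational angles, see \cite{CP,We}. Bodmann and Hammen \cite{BH} deduced from Jaming's theorem that a polynomial of degree at most $d$ is determined by its modulus at $4d$ points on two circles.

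Bandeira et al.\ \cite{BCMN} conjectured that $4d$ moduli are always needed in dimension $d+1$, even when point evaluations are replaced by arbitrary linear functionals. Conca et al.\ \cite{CEHV} confirmed this when $d$ is a power of two. On the other hand, Vinzant \cite{Vi} found by computer $11$ functionals which suffice for $d=3$, and Kim \cite{Ki} found $19$ for $d=5$. Huang and Kim \cite{HK} showed that $11$ is optimal. For general $d$, the lower bounds of Heinosaari et al.\ \cite{HMW} and of Wang and Xu \cite{WX} come from the topology of projective spaces. They leave room for a saving of at most $2\alpha(d)-2$, where $\alpha(d)$ is the number of ones in the binary expansion of $d$. Using Milgram's bilinear maps \cite{Mi}, one can save about $\alpha(d)$ measurements if these are allowed to be arbitrary Hermitian forms \cite[Theorem 3]{HMW}.

Our aim is to show that a saving of this size is already possible with point evaluations, although each of them has only two real parameters. We prove that $4d-1$ points suffice whenever $d$ is not a power of two, and that $4d-\alpha(d)+3\log_2\alpha(d)+4$ points suffice for every $d$. With the known lower bounds, this gives the order of the best possible saving in every degree, and the exact number of points in infinitely many degrees other than powers of two.

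The proof exploits the rational angles, which the results above have to exclude. A rational function which is real on both coordinate axes is a function of $z^2$. Its degree is therefore even, so one unit is gained if the available degree was odd. Repeating this on the rays of angles $\pi/4,\pi/8,\dots$ reads off the binary digits of $d$. The difficulty is that a point carries no information when it is a common zero of the two polynomials being compared. We put spare points on the rays, and then move all points slightly off the rays, in such a way that each unused spare point produces a critical point of the quotient. Specializing points to a line and passing to a residual problem is an idea familiar from Hirschowitz's method in interpolation theory \cite{Hi}. The critical points are found by the classical argument which locates the zeros of orthogonal polynomials.

Section 2 collects some facts on pairs of real polynomials and states the results. Section 3 contains the proofs, followed by a finite version of Perez's two-circle theorem and some remarks.

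\section{Preliminaries and Statement of Results}

\subsection{Real Pencils}

We write $\D$ for the unit disc and $\T$ for the unit circle. Let $\PP_d$ and $\RR_d$ be the spaces of complex and of real polynomials of degree at most $d$. For nonnegative integers we have
\begin{equation}\label{eq:alpha}
\alpha(a+b)\le\alpha(a)+\alpha(b),\qquad \alpha(2a)=\alpha(a),\qquad \alpha(a)\le\lceil a/2\rceil .
\end{equation}

A \emph{pencil} in $\RR_D$ is a pair $(p,q)$ of linearly independent elements of $\RR_D$. Its Wronskian is $W_{p,q}=p'q-pq'$. By the theorem on symmetric polynomials, there is a real polynomial $F_{p,q}(x,\rho)$ of total degree at most $D-1$ such that
$$
\frac{p(w)q(w')-p(w')q(w)}{w-w'}=F_{p,q}\Big(\frac{w+w'}{2},\,ww'\Big).
$$
We put $B_{p,q}(w)=F_{p,q}(\re w,|w|^2)$. Then
$$
\im\big(p(w)\overline{q(w)}\big)=B_{p,q}(w)\im w,\qquad\text{and}\qquad B_{p,q}=W_{p,q}\ \text{ on }\R.
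$$
A change of basis in the span of $p$ and $q$ multiplies $W$, $F$ and $B$ by a nonzero constant. If
\begin{equation}\label{eq:even}
p(w)=c(w)P(w^2),\qquad q(w)=c(w)Q(w^2)
\end{equation}
with real polynomials $c,P,Q$, then the definitions give
\begin{equation}\label{eq:BW}
\begin{split}
B_{p,q}(w)&=2\re w\;|c(w)|^2B_{P,Q}(w^2),\\
W_{p,q}(w)&=2w\,c(w)^2\,W_{P,Q}(w^2).
\end{split}
\end{equation}
Dividing the first identity by $\re w$ and letting $w\to i\sqrt\rho$, we get
\begin{equation}\label{eq:normal}
\partial_xF_{p,q}(0,\rho)=2|c(i\sqrt\rho)|^2\,W_{P,Q}(-\rho),\qquad\rho>0.
\end{equation}
Note that $|c(i\sqrt\rho)|^2$ is a polynomial in $\rho$, with the same degree and the same order at $0$ as $c$.

\begin{lemma}\label{lem:pencil}
Let $(p,q)$ be a pencil in $\RR_D$, and suppose that $w^\gamma$ divides $W_{p,q}$.
\begin{enumerate}
\item[(i)] $W_{p,q}$ is nonzero and has degree at most $2D-2$. The span of $p$ and $q$ has a basis whose coefficients generate a field of transcendence degree at most $2D-2-\gamma$ over $\Q$.
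\item[(ii)] $F_{p,q}(0,\rho)$ is divisible by $\rho^{\lceil\gamma/2\rceil}$.
\item[(iii)] If $F_{p,q}(0,\rho)\equiv0$, then \eqref{eq:even} holds with a pencil $(P,Q)$ in some $\RR_{D'}$ and a nonzero real polynomial $c$ of degree at most $D-2D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The terms of degree $2D-1$ in $W_{p,q}$ cancel. After a change of basis, the lowest terms of $p$ and $q$ are $w^a$ and $w^b$ with $a<b$, and $p$ has no term in $w^b$. The lowest term of $W_{p,q}$ is then $(a-b)w^{a+b-1}$, so $a+b-1\ge\gamma$. There remain $2D-1-a-b$ coefficients, which proves (i). Next,
$$
2w\,F_{p,q}(0,-w^2)=p(w)q(-w)-p(-w)q(w)
$$
is divisible by $w^{a+b}$, which proves (ii). If this polynomial vanishes, then $p/q$ is even, so $p/q=P(w^2)/Q(w^2)$ with $P,Q$ real and coprime. This gives (iii), with $D'=\max(\deg P,\deg Q)$.
\end{proof}

\subsection{Statement of Results}

A set $S\subset\C$ is a \emph{uniqueness set} for $\PP_d$ if, whenever $f,g\in\PP_d$ and $|f|=|g|$ on $S$, we have $g=cf$ for some $c\in\T$. For $d\ge1$, let $m(d)$ be the least cardinality of such a set. It is known that
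\begin{equation}\label{eq:known}
4d-2\alpha(d)+2\le m(d)\le 4d .
\end{equation}
The upper bound is from \cite{BH}. The lower bound is \cite[Theorem 5.2]{WX} for $d\ge4$, and follows from \cite{HK} for $d=3$ and from \cite{CEHV} for $d=2$. For $d=1$ it holds because three points always lie on a circle or a line. By \cite[Theorem 5.2]{WX}, when $d$ is even the lower bound may be raised by $1$ if $\alpha(d)=2$, and by $2$ if $\alpha(d)=3$.

We say that a finite set $Z\subset\D$ is \emph{$d$-determining} if every rational function $R$ of degree $D$, $1\le D\le d$, with $|R|=1$ on $\T$, satisfies $|R|\ne1$ at more than $d-D$ points of $Z$.

Such a set, together with \emph{any} $2d+1$ points of $\T$, is a uniqueness set for $\PP_d$. Indeed, if $|f|=|g|$ at these points, then the trigonometric polynomial $|f|^2-|g|^2$ vanishes on all of $\T$. We may assume that $g\ne0$, so that $R=f/g$ is unimodular on $\T$. If $R$ had degree $D\ge1$, then $f$ and $g$ would have at most $d-D$ common zeros, and $|R|=1$ at every other point of $Z$. Hence $R$ is constant.

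Our first result gives a saving of one point for each of the lower binary ones of $d$, provided that enough digits are left above them.

\begin{theorem}\label{thm:low}
Let $d,K,s$ be positive integers such that
$$
s\le\alpha(d\bmod 2^K)\qquad\text{and}\qquad (K-1)(s-1)<2\lfloor d/2^K\rfloor .
$$
Then there is a $d$-determining set with $2d-1-s$ points. In particular, $m(d)\le4d-s$.
\end{theorem}

For example, if $d=4^k+2^k-1$ we can take $K=s=k$, and get $m(d)\le 4d+1-\alpha(d)$. Our second result has no condition on the position of the digits.

\begin{theorem}\label{thm:all}
Let $d\ge1$ and $s=\alpha(d)-\lceil3\log_2\alpha(d)\rceil-3$. If $s\ge1$, there is a $d$-determining set with $2d-1-s$ points. In all cases,
$$
m(d)\le4d-\alpha(d)+\lceil3\log_2\alpha(d)\rceil+3 .
$$
\end{theorem}

\begin{corollary}\label{cor:order}
For every $d\ge1$,
$$
\tfrac1{16}\big(\alpha(d)-1\big)\le 4d-m(d)\le2\big(\alpha(d)-1\big).
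$$
In particular, $m(d)=4d$ if and only if $d$ is a power of two. Moreover, $m(d)=4d-1$ if $d=2^a+2^b$ with $a>b\ge1$, and $m(d)=4d-2$ if $d=2^a+2^b+2^c$ with $a>b>c\ge1$ and $b<2^{a-b}$.
\end{corollary}

\section{Proofs and Remarks}

Both theorems come from one construction. We first state the conditions under which it works, then carry it out, and finally check the conditions in the two cases.

\subsection{A Numerical Criterion}

Fix positive integers $d,s,K$, a set $C\subset\{1,\dots,K-1\}$, and positive integers $n_1,\dots,n_K$ with
$$
n_1+\dots+n_K=2d-1-s .
$$
Let $\chi_j=1$ if $j\in C$, and $\chi_j=0$ otherwise. For $0\le k\le K$, a \emph{profile of length $k$} is a system of nonnegative integers
$$
e_0,\dots,e_k,\quad u_1,\dots,u_k,\quad D_1,\dots,D_{k+1},\quad \gamma_1,\dots,\gamma_{k+1},\quad \ell_1,\dots,\ell_K
$$
such that $D_1=d-e_0$, $\gamma_1=0$, $\ell_1\le e_0$ and, for $1\le j\le k$,
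\begin{equation}\label{eq:profile}
\begin{gathered}
D_j=2D_{j+1}+e_j+u_j,\qquad u_j\le\lfloor\gamma_j/2\rfloor,\qquad\sigma_j\ge0,\\
\gamma_{j+1}=\lfloor\gamma_j/2\rfloor-u_j+\chi_j\sigma_j .
\end{gathered}
\end{equation}
Here we have put, for $j\le\min(k+1,K)$,
$$
\sigma_j=n_j-\ell_j-D_j+\lceil\gamma_j/2\rceil .
$$

These numbers will have the following meaning. We shall put $n_j$ points near the ray of angle $\pi/2^j$. Of these, $\ell_j$ are lost to common zeros and $\sigma_j$ are spare. At step $j$ we have a pencil in $\RR_{D_j}$ whose Wronskian vanishes to order $\gamma_j$ at the origin, and it acquires a common factor in $w^{u_j}\RR_{e_j}$. The spare points produce zeros of the Wronskian. If $j\in C$, these zeros are sent to the origin, where they can stand in for points of later rays. On a first reading one may take $C=\emptyset$, so that all $\gamma_j$ and $u_j$ vanish. This is the case needed for Theorem \ref{thm:low}.

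\begin{proposition}\label{prop:main}
Suppose that
\begin{enumerate}
\item[(H1)] every profile of length $k<K$ with $\ell_1+\dots+\ell_K\le s-1$ has $\sigma_{k+1}\ge0$;
\item[(H2)] every profile of length $K$ has $e_0+\sum_{j=1}^K\lceil e_j/2\rceil\ge s$.
\end{enumerate}
Then there is a $d$-determining set with $2d-1-s$ points.
\end{proposition}

We record two identities. A profile of length $K$ satisfies
\begin{equation}\label{eq:digits}
d=e_0+\sum_{j=1}^K2^{j-1}(e_j+u_j)+2^KD_{K+1}.
\end{equation}
For a profile of length $k$, the number of conditions which remain after $k$ steps is
$$
M=\sum_{j>k}(n_j-\ell_j)+\sum_{j\le k,\ j\notin C}\sigma_j+\gamma_{k+1},
$$
and we have
\begin{equation}\label{eq:balance}
M-(2D_{k+1}-2)=1-s-\sum_{j=1}^K\ell_j+2e_0+\sum_{j=1}^ke_j .
\end{equation}
This is clear for $k=0$. When we pass from $k-1$ to $k$, \eqref{eq:profile} shows that $M$ decreases by $D_k+u_k$, while $2D_k-2D_{k+1}=D_k+u_k+e_k$.

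\subsection{Proof of Proposition \ref{prop:main}}

By a M\"obius transformation in the source and in the target, it is enough to find $2d-1-s$ points in the upper half-plane with the following property:
\begin{enumerate}
\item[$(*)$] if $(p,q)$ is a pencil in $\RR_D$ and $D\le d$, then $B_{p,q}\neq0$ at more than $d-D$ of the points.
\end{enumerate}

\smallskip
\noindent\emph{The points.}
Let $I_1,\dots,I_K$ be disjoint index sets with $|I_j|=n_j$. For all their elements $\nu$, choose numbers $r_\nu\in(0,1)$ which are algebraically independent over $\Q$. Let $\Pi_j(\rho)=\prod_{\nu\in I_j}(\rho-r_\nu)$. To a real vector $(y_\nu)_{\nu\in I_j}$ we associate the functional
$$
L_j(P)=\sum_{\nu\in I_j}\frac{y_\nu P(r_\nu)}{r_\nu\Pi_j'(r_\nu)} .
$$
We say that the vector is \emph{positive on} a compact interval $J$ if $L_j(P)>0$ for every nonzero $P\in\RR_{n_j-1}$ which is nonnegative on $J$. By compactness, such vectors form an open set. This set is not empty, since by Lagrange interpolation the choice
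$$
y_\nu=r_\nu\int_J\frac{\Pi_j(\rho)}{\rho-r_\nu}\,\mathrm{d}\rho
$$
gives $L_j(P)=\int_JP$ for $P\in\RR_{n_j-1}$.

For each $j\notin C$, we now fix a vector which is positive on
$$
J_j=\big[(2j)^{2^j},(2j+1)^{2^j}\big].
$$
For $j\in C$, we shall choose later a vector which is positive on an interval $J_j=[0,\eta_j]$, with $0<\eta_j<\min_\nu r_\nu$. Thus no $J_j$ contains any $r_\nu$. All choices are made so that the $r_\nu$ and the $y_\nu$ chosen so far remain algebraically independent.

For $\nu\in I_j$ and small $\varepsilon\ge0$, let
$$
z_\nu(\varepsilon)=\Big(\varepsilon y_\nu+i\sqrt{r_\nu-\varepsilon^2y_\nu^2}\Big)^{1/2^{j-1}},
$$
with the principal root. The point $z_\nu(0)$ lies on the ray of angle $\pi/2^j$ and does not depend on $y_\nu$. The moduli $|z_\nu(\varepsilon)|=r_\nu^{1/2^j}$ are pairwise distinct. The power $z_\nu(\varepsilon)^{2^{h-1}}$ lies in the upper half-plane for $1\le h\le j$, and has positive real part for $1\le h<j$.

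To \emph{place} the $j$-th ray is to fix a small positive rational number $\varepsilon_j$ and, if $j\in C$, the number $\eta_j$ and the vector $(y_\nu)_{\nu\in I_j}$. We shall place the rays in the order $K,K-1,\dots,1$. The required points will be the $z_\nu(\varepsilon_j)$ with $\nu\in I_j$, $1\le j\le K$.

\smallskip
\noindent\emph{Chains.}
Let $0\le k\le K$ and suppose that the rays $j>k$ have been placed. For $\nu\in I_j$, write $z_\nu=z_\nu(\varepsilon_j)$ if $j>k$, and $z_\nu=z_\nu(0)$ if $j\le k$. Consider the following data:
\begin{itemize}
\item a profile of length $k$;
\item pairwise disjoint sets $X_j\subset I_{j+1}\cup\dots\cup I_K$, $0\le j\le k$, with $|X_0|\le e_0$, whose union $X$ satisfies $|X\cap I_j|=\ell_j$ for all $j$;
\item nonzero polynomials $c_j\in w^{u_j}\RR_{e_j}$, $1\le j\le k$;
\item a pencil $(p_{k+1},q_{k+1})$ in $\RR_{D_{k+1}}$ whose Wronskian is divisible by $w^{\gamma_{k+1}}$.
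\end{itemize}
For $j=k,\dots,1$, define a pencil in $\RR_{D_j}$ by
$$
p_j(w)=c_j(w)p_{j+1}(w^2),\qquad q_j(w)=c_j(w)q_{j+1}(w^2),
$$
and write $W_j,F_j,B_j$ for the functions attached to $(p_j,q_j)$. By \eqref{eq:profile}, $u_j+\gamma_{j+1}\ge\lfloor\gamma_j/2\rfloor$. Hence, by \eqref{eq:BW}, $w^{\gamma_j}$ divides $W_j$ for all $j$, and
$$
G_j(\rho)=\rho^{1-\lceil\gamma_j/2\rceil}\,|c_j(i\sqrt\rho)|^2\,W_{j+1}(-\rho),\qquad1\le j\le k,
$$
is a nonzero polynomial of degree at most $D_j-\lceil\gamma_j/2\rceil-1$. Let $\mathcal T_j$ be the space of real polynomials of degree less than $\sigma_j+\ell_j$ which vanish at $r_\nu$ for all $\nu\in X\cap I_j$. Then
\begin{equation}\label{eq:deg}
\dim\mathcal T_j=\sigma_j,\qquad\text{and}\qquad\deg(TG_j)\le n_j-2\quad\text{for }T\in\mathcal T_j .
\end{equation}
We call these data a \emph{chain of length $k$} if
\begin{enumerate}
\item[(C1)] $c_j(z_\nu^{2^{j-1}})=0$ for $1\le j\le k$ and $\nu\in X_j$;
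\item[(C2)] $B_{k+1}(z_\nu^{2^k})=0$ for $\nu\in(I_{k+1}\cup\dots\cup I_K)\setminus X$;
\item[(C3)] $L_j(TG_j)=0$ for $1\le j\le k$, $j\notin C$ and $T\in\mathcal T_j$.
\end{enumerate}
These conditions are unchanged if we multiply the $c_j$ by nonzero real constants or change the basis of the last pencil. As $c_j$ is real, (C1) gives
\begin{equation}\label{eq:Xj}
2|X_j|\le e_j,\qquad1\le j\le k.
\end{equation}

A counterexample to $(*)$ is exactly a chain of length $0$. We will show that there is no chain of length $K$, and then place the rays so as to exclude shorter and shorter chains.

\begin{lemma}\label{lem:sign}
In a chain of length $k$, let $j\le k$ and $j\notin C$. Then $W_{j+1}(-\rho)$ changes sign at no fewer than $\sigma_j$ interior points of $J_j$.
\end{lemma}

\begin{proof}
Suppose that it changes sign only at $\xi_1,\dots,\xi_t$, where $t<\sigma_j$. Then
$$
T(\rho)=\prod_{\nu\in X\cap I_j}(\rho-r_\nu)\prod_{h=1}^t(\rho-\xi_h)
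$$
belongs to $\mathcal T_j$, and the nonzero polynomial $TG_j$ has constant sign on $J_j$. By \eqref{eq:deg} and positivity, $L_j(TG_j)\ne0$. This contradicts (C3).
\end{proof}

\begin{lemma}\label{lem:top}
There is no chain of length $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:BW}, if $h\le K$ and $W_h$ changes sign at a real point $t\ne0$, then $W_{h+1}$ changes sign at $t^2$. So, for each $j\notin C$, Lemma \ref{lem:sign} gives $\sigma_j$ distinct zeros of $W_{K+1}$ with modulus between $(2j)^{2^K}$ and $(2j+1)^{2^K}$. There is also a zero of order at least $\gamma_{K+1}$ at the origin. Therefore $M\le\deg W_{K+1}\le2D_{K+1}-2$, and \eqref{eq:balance} gives
$$
2e_0+\sum_{j=1}^Ke_j-|X|\le s-1 .
$$
Since $|X|\le e_0+\sum_{j\ge1}\lfloor e_j/2\rfloor$ by \eqref{eq:Xj}, this contradicts (H2).
\end{proof}

The next lemma shows that few points can be lost. It is the reason for the algebraic independence.

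\begin{lemma}\label{lem:few}
Every chain satisfies $|X|\le s-1$.
\end{lemma}

\begin{proof}
Let $k$ be the length of the chain. By \emph{parameters} we mean all the $r_\nu$, and the $y_\nu$ with $\nu\in I_j$, where $j>k$ or $j\notin C$. They are algebraically independent. Take the $c_j$ monic and the last pencil as in Lemma \ref{lem:pencil}(i). Starting from $\Q$, we adjoin numbers in five stages and follow the transcendence degree.

First we adjoin the coefficients of $p_{k+1}$ and $q_{k+1}$. This contributes at most $2D_{k+1}-2-\gamma_{k+1}$.

Second we adjoin the parameters with index in $X$. The numbers $z_\nu$ and $\bar z_\nu$, $\nu\in X$, are algebraic over the resulting field.

Third we adjoin the coefficients of the $c_j$. By (C1), each $c_j$ contributes at most $e_j-2|X_j|$.

Fourth we adjoin $r_\nu$ and $y_\nu$ for $\nu\in I_j\setminus X$, $j>k$. Put $w=z_\nu^{2^k}$. As $\varepsilon_j$ is rational and nonzero, $r_\nu$ and $y_\nu$ are polynomials over $\Q$ in $\re w$ and $|w|^2$. By (C2), the latter two numbers satisfy the nontrivial equation $F_{k+1}=0$. So each of these pairs of parameters contributes at most $1$ instead of $2$.

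Fifth we adjoin the remaining $r_\nu$, and then the remaining parameters $y_\nu$. For $j\le k$, $j\notin C$, condition (C3) is a linear system in $(y_\nu)_{\nu\in I_j\setminus X}$ whose coefficients have already been adjoined. It has rank $\sigma_j$, because by \eqref{eq:deg} a nonzero $TG_j$ cannot vanish at all the $r_\nu$, $\nu\in I_j$. So these $y_\nu$ contribute at least $\sigma_j$ less than their number.

The final transcendence degree is at least the number of parameters. The shortfall in the last two stages must therefore be made up by the first and the third, that is,
$$
M\le2D_{k+1}-2+\sum_{j=1}^k(e_j-2|X_j|).
$$
By \eqref{eq:balance}, this reads $2e_0+2\sum_{j\ge1}|X_j|-|X|\le s-1$. Since $e_0\ge|X_0|$, the lemma follows.
\end{proof}

\smallskip
\noindent\emph{Placing the rays.}
Let $1\le k\le K$, and suppose that the rays $j>k$ have been placed so that there is no chain of length $k$. For $k=K$ this is Lemma \ref{lem:top}. It remains to place the $k$-th ray so that there is no chain of length $k-1$.

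We will take limits of sequences of chains, as follows. There are finitely many possibilities for the profile and the sets $X_j$, so we may assume that they are constant. We take the $c_j$ of norm one and the last pencil orthonormal, for the Euclidean norm on coefficients, and pass to a convergent subsequence. In the limit, the $c_j$ are nonzero and the last pair is still a pencil.

By a \emph{prechain} we mean a chain of length $k$ defined with $C\setminus\{k\}$ in place of $C$. Thus it satisfies (C3) for $j=k$, and $\gamma_{k+1}=\lfloor\gamma_k/2\rfloor-u_k$.

\smallskip
\emph{Step 1: we can arrange that there is no prechain.} If $k\notin C$, this is our assumption. Let $k\in C$, and suppose that prechains exist for a sequence $\eta_k\to0$ and for some vectors $(y_\nu)_{\nu\in I_k}$ positive on $[0,\eta_k]$. The proof of Lemma \ref{lem:sign} applies to them with $j=k$. So $W_{k+1}$ has $\sigma_k$ zeros in $(-\eta_k,0)$, besides a zero of order at least $\lfloor\gamma_k/2\rfloor-u_k$ at the origin. In the limit, $W_{k+1}$ vanishes at the origin to order at least $\lfloor\gamma_k/2\rfloor-u_k+\sigma_k$. Conditions (C1), (C2), and (C3) for $j<k$, pass to the limit. We obtain a chain of length $k$, which is a contradiction. Hence there is no prechain when $\eta_k$ is small, whatever the positive vector. We fix such an $\eta_k$, and a positive vector which preserves algebraic independence.

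\smallskip
\emph{Step 2: there is no chain of length $k-1$ when $\varepsilon_k$ is small.} Suppose that such chains exist for a sequence of positive rationals $\varepsilon_k=\varepsilon\to0$. Write $F^\varepsilon$ for the polynomial $F_k$ of the chain, and let $(p_k,q_k)$ and $F$ be the limits of the last pencil and of $F^\varepsilon$. By (C2),
\begin{equation}\label{eq:points}
F^\varepsilon(\varepsilon y_\nu,r_\nu)=0,\qquad\nu\in I_k\setminus X .
\end{equation}
Put $a=\lceil\gamma_k/2\rceil$. By Lemma \ref{lem:pencil}(ii), $\rho^{-a}F^\varepsilon(0,\rho)$ and $\rho^{-a}F(0,\rho)$ are polynomials of degree less than $D_k-a$. By \eqref{eq:points}, the second one has $n_k-\ell_k=D_k-a+\sigma_k$ zeros. Lemma \ref{lem:few} and (H1) give $\sigma_k\ge0$, so that $F(0,\rho)\equiv0$.

By Lemma \ref{lem:pencil}(iii), we have $p_k=c_k(w)p_{k+1}(w^2)$ and $q_k=c_k(w)q_{k+1}(w^2)$, with a pencil $(p_{k+1},q_{k+1})$ in some $\RR_{D_{k+1}}$ and $\deg c_k\le D_k-2D_{k+1}$. As $w^{\gamma_k}$ divides $W_k$, \eqref{eq:BW} shows that the orders of $c_k$ and $W_{k+1}$ at the origin add up to at least $\lfloor\gamma_k/2\rfloor$. Let $u_k$ be the smaller of $\lfloor\gamma_k/2\rfloor$ and the order of $c_k$, and put
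$$
e_k=D_k-2D_{k+1}-u_k,\qquad\gamma_{k+1}=\lfloor\gamma_k/2\rfloor-u_k .
$$
Then $c_k\in w^{u_k}\RR_{e_k}$, and $w^{\gamma_{k+1}}$ divides $W_{k+1}$.

Let $X_k$ be the set of those $\nu\in(I_{k+1}\cup\dots\cup I_K)\setminus X$ for which $c_k(z_\nu^{2^{k-1}})=0$. We add it to $X$, which changes $\ell_j$ only for $j>k$. Conditions (C1) and (C3) for $j<k$ pass to the limit, and (C1) holds for $j=k$ by definition. For the remaining $\nu\in I_{k+1}\cup\dots\cup I_K$, the point $w=z_\nu^{2^{k-1}}$ satisfies $B_k(w)=0$, $c_k(w)\ne0$ and $\re w>0$. So (C2) follows from \eqref{eq:BW}.

Finally, we check (C3) for $j=k$. Let $T\in\mathcal T_k$. The polynomial $T(\rho)\rho^{-a}F^\varepsilon(0,\rho)$ has degree at most $n_k-2$, so its divided difference at the $n_k$ nodes vanishes:
$$
\sum_{\nu\in I_k}\frac{T(r_\nu)F^\varepsilon(0,r_\nu)}{r_\nu^{a}\,\Pi_k'(r_\nu)}=0 .
$$
Also $T(r_\nu)F^\varepsilon(\varepsilon y_\nu,r_\nu)=0$ for every $\nu\in I_k$, by \eqref{eq:points} and the definition of $\mathcal T_k$. Hence
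$$
\sum_{\nu\in I_k}\frac{T(r_\nu)}{r_\nu^{a}\,\Pi_k'(r_\nu)}\cdot\frac{F^\varepsilon(\varepsilon y_\nu,r_\nu)-F^\varepsilon(0,r_\nu)}{\varepsilon}=0 .
$$
As $\varepsilon\to0$, the last quotient tends to $y_\nu\partial_xF(0,r_\nu)$. By \eqref{eq:normal} we get $2L_k(TG_k)=0$. We have thus built a prechain, contrary to Step 1.

\smallskip
Once all the rays are placed in this way, there is no chain of length $0$. This proves $(*)$ and Proposition \ref{prop:main}. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Take $C=\emptyset$, so that $\gamma_j=u_j=0$ in every profile. Let $d_j=\lfloor d/2^{j-1}\rfloor$. The numbers $d_j-2d_{j+1}$ are the binary digits of $d$, so
$$
\sum_{j=1}^Kd_j=2d-2d_{K+1}-\alpha(d\bmod2^K)\le 2d-1-s-(K-1)(s-1).
$$
We can therefore choose $n_1\ge d$, and $n_j\ge d_j+s-1$ for $2\le j\le K$, with sum $2d-1-s$.

In any profile, $\sigma_1=n_1-d+e_0-\ell_1\ge0$. For $j\ge2$ we have $D_j\le d_j$, so $\sigma_j\ge s-1-\ell_j$. This proves (H1). For a profile of length $K$, \eqref{eq:digits} and \eqref{eq:alpha} give
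$$
s\le\alpha(d\bmod2^K)\le\alpha\Big(e_0+\sum_{j=1}^K2^{j-1}e_j\Big)\le e_0+\sum_{j=1}^K\lceil e_j/2\rceil,
$$
which is (H2). Proposition \ref{prop:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Write $\alpha=\alpha(d)$ and $\tau=\lceil3\log_2\alpha\rceil+3$, so that $s=\alpha-\tau$ and $2^\tau\ge8\alpha^3$. If $s\le0$, the bound follows from \eqref{eq:known}. Let $s\ge1$. Then $d$ has $K+\tau$ binary digits for some $K\ge1$. We call the coefficient of $2^b$ the digit in position $b$. Let $C$ be the set of $j\in\{1,\dots,K\}$ such that the digits of $d$ in positions $j,\dots,j+\tau-1$ all vanish. Then $K\notin C$ and $K-|C|\le\alpha\tau$.

Define $\Lambda_1=2d$ and $\Lambda_{j+1}=\lceil\Lambda_j/2\rceil-(s-1)\chi_j$. By induction,
\begin{equation}\label{eq:Lambda}
\Lambda_j\ge 2d/2^{j-1}-2(s-1).
\end{equation}
In particular $\Lambda_j\ge2^\tau-2(s-1)\ge2$ for $j\le K+1$. Put $n_j=\lfloor\Lambda_j/2\rfloor+s-1$. Since $s,\tau\le\alpha$,
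\begin{align*}
\sum_{j=1}^Kn_j&=\Lambda_1-\Lambda_{K+1}+(s-1)(K-|C|)\\
&\le2d-2^\tau+(s-1)(\alpha\tau+2)\le2d-5\alpha^3\le 2d-1-s .
\end{align*}
We increase $n_K$ so that the sum becomes $2d-1-s$.

Given a profile, put $\lambda_j=2D_j-\gamma_j$. Then $\lambda_1=2d-2e_0$ and $\sigma_j=n_j-\ell_j-\lfloor\lambda_j/2\rfloor$. By \eqref{eq:profile},
$$
\begin{array}{lll}
\lambda_{j+1}=\lceil\lambda_j/2\rceil-e_j,&\Lambda_{j+1}=\lceil\Lambda_j/2\rceil,&\text{if }j\notin C,\\[1mm]
\lambda_{j+1}=\lambda_j-n_j+\ell_j-e_j,\quad&\Lambda_{j+1}=\Lambda_j-n_j,\quad&\text{if }j\in C.
\end{array}
$$
It follows by induction that
\begin{equation}\label{eq:lambda}
-2e_0-\sum_{1\le h<j}e_h\le\lambda_j-\Lambda_j\le\sum_{1\le h<j}\ell_h .
\end{equation}
The upper bound gives $\sigma_j\ge s-1-(\ell_1+\dots+\ell_j)$, which proves (H1).

To prove (H2), suppose that a profile of length $K$ has $e_0+\sum_{j\ge1}\lceil e_j/2\rceil\le s-1$. Then $2e_0+\sum_{j\ge1}e_j\le2(s-1)$. As $D_j\le d/2^{j-1}$, \eqref{eq:Lambda} and \eqref{eq:lambda} give $\gamma_j=2D_j-\lambda_j\le4s$ for all $j$. Put $U=\sum_{j=1}^K2^{j-1}u_j$. We claim that
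\begin{equation}\label{eq:U}
\alpha(d-U)\ge\alpha(d).
\end{equation}

Recall that $\gamma_1=0$, that $\gamma_{j+1}\le\gamma_j/2$ for $j\notin C$, and that $u_j\le\gamma_j/2$. So if $u_j\ne0$, there is a largest $h\in C$ with $h<j$, and $2\le\gamma_j\le4s\,2^{h+1-j}$. Hence $j-h\le\log_2(4s)\le2s$, and $2^{j-1}u_j\le2s\,2^h$. Grouping the terms of $U$ according to $h$, we get
$$
U=\sum_{h\in C}2^hU_h,\qquad\text{with integers }0\le U_h\le4s^2 .
$$
Let $b$ be the position of a digit $1$ of $d$, and let $a,\dots,b-1$ be the maximal block of zeros just below it (with $a=b$ if the block is empty). Every $h\in C$ lies in one such block, and then $h\le b-\tau$. The part of $U$ which comes from this block is thus a multiple of $2^a$, and is less than $8s^22^{b-\tau}\le2^b$. Subtracting it from $2^b$ leaves a positive integer whose nonzero digits lie in positions $a,\dots,b$. These ranges are disjoint for different $b$, which proves \eqref{eq:U}.

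Finally, $D_{K+1}\le d/2^K<2^\tau$. By \eqref{eq:U}, \eqref{eq:digits} and \eqref{eq:alpha},
$$
\alpha\le\alpha(d-U)\le e_0+\sum_{j=1}^K\lceil e_j/2\rceil+\alpha(D_{K+1})\le s-1+\tau=\alpha-1 .
$$
This contradiction proves (H2), and Proposition \ref{prop:main} applies. \qed

\subsection{Consequences and Remarks}

\begin{proof}[Proof of Corollary \ref{cor:order}]
The upper bound on $4d-m(d)$, and the case $\alpha(d)=1$, are \eqref{eq:known}. If $\alpha(d)\ge2$, then Theorem \ref{thm:low} with $s=1$ and $K=\lfloor\log_2d\rfloor$ gives $4d-m(d)\ge1$. This is enough for $\alpha(d)\le17$. For $\alpha\ge18$ we have $\alpha-3\log_2\alpha-4\ge(\alpha-1)/16$, and we use Theorem \ref{thm:all}. If $d=2^a+2^b+2^c$ is as in the statement, Theorem \ref{thm:low} with $s=2$ and $K=b+1$ gives $m(d)\le4d-2$. The two exact values now follow from the lower bounds for even $d$ recalled after \eqref{eq:known}.
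\end{proof}

A $d$-determining set can also replace the inner circle in the two-circle theorem of \cite{Pe}, when the inner factors are finite Blaschke products. Chalendar and Partington \cite[Theorem 2.11]{CP} do this with any $2d$ points of that circle.

\begin{corollary}
Let $d$ and $s\ge1$ be as in Theorem \ref{thm:low} or Theorem \ref{thm:all}. There is a set $Z\subset\D$ of $2d-1-s$ points with the following property. Let $f=b_fO_f$ and $g=b_gO_g$, where $O_f,O_g$ are outer functions and $b_f,b_g$ are finite Blaschke products with $\deg b_f+\deg b_g\le d$. If $|f|=|g|$ almost everywhere on $\T$ and on $Z$, then $g=cf$ for some $c\in\T$.
\end{corollary}

\begin{proof}
Let $Z$ be $d$-determining. The outer factors agree up to a unimodular constant, so $R=f/g$ is rational and unimodular on $\T$. If its degree is $D$, then $f$ and $g$ have at most $d-D$ common zeros, and $|R|=1$ at the other points of $Z$. Hence $D=0$.
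\end{proof}

\begin{remark}
In degree $3$ there is a simple explicit example. For $0<r<1$ and $\omega=e^{2\pi i/3}$, the set $Z=\{0,r,r\omega,r\omega^2\}$ is $3$-determining. With the seventh roots of unity, it gives $11$ measurements as in \cite{Vi}, which can be checked by hand.

Indeed, a rational function of degree $D$ which is unimodular on $\T$ is a unimodular multiple of $f/f^*$, where $f=\sum_{j=0}^D a_jz^j$ and $f^*=\sum_{j=0}^D\bar a_{D-j}z^j$. Suppose that $|f|=|f^*|$ at $D+1$ points of $Z$. The quotient $(|f|^2-|f^*|^2)/(1-|z|^2)$ is constant if $D=1$, and has the form $A(1+|z|^2)+\re(\beta z)$ if $D=2$. In both cases it must vanish identically. If $D=3$, the four conditions amount to
$$
|a_0|=|a_3|,\qquad|a_1|=|a_2|,\qquad(1+r^2)u+rv=0,
$$
where $u=a_1\bar a_0-a_3\bar a_2$ and $v=a_0\bar a_2-a_1\bar a_3$. The first two give $|u|=|v|$, so the third gives $u=v=0$. All $2\times2$ minors of the coefficients of $f$ and $f^*$ then vanish. In each case $f/f^*$ is constant, a contradiction.
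\end{remark}

\begin{remark}
The lower bound in \eqref{eq:known} holds for arbitrary linear functionals on $\C^{d+1}$. So the saving obtained with point evaluations is optimal among all such measurements, up to a factor which is $2+o(1)$ as $\alpha(d)\to\infty$. We have not determined $m(d)$ in general, and we do not know whether $m(d)\le4d+1-\alpha(d)$ for every $d$. Also, the numbers $\varepsilon_j$ and $\eta_j$ come from compactness, so the proof gives no estimate for them or for the stability of the reconstruction.
\end{remark}

\end{document}
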